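# Differentially Private Set Union and Committee Selection in the Approximate Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Local item frequencies tell a private set union mechanism which items each user cares about, but existing guarantees concern the total size or mass of the output. We ask for a release that serves every group of users. Each user has an arbitrary monotone preference over sets of items. A release has *quota* $q$ if no set $T$ is strictly preferred to it by more than $q|T|$ users, which is the approximate core condition of committee selection.

For a public universe of $m$ items, we give an $\varepsilon$-differentially private mechanism that returns at most $K+L$ items. With constant probability, its quota exceeds the best quota of any $K$ items by $O((K/L+\log^2(2L))\log(m)/\varepsilon)$. For $\varepsilon\le1$ and large $m\ge K^2$, this is optimal up to a constant factor when $1\le L\le K/\log_2^2K$. For set union over an unknown universe, with at most $N$ users holding at most $\Delta$ items each, we obtain quota $O(\log^2N\,\log(N\Delta/\delta)/\varepsilon)$ under $(\varepsilon,\delta)$-privacy for $\varepsilon\le 1$. Both mechanisms take exponential time. We also give a linear-time greedy mechanism for two preferences defined by local frequencies, one of them compared up to a factor $1+\alpha$.

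## 1 Introduction

A vocabulary extracted from private text is useful to a user when it contains the words that she uses. Carvalho, Wang, and Gondara (2022) brought this information into private set union. In their mechanism GW, each user spends her weight greedily on her locally most frequent items. This works well when local frequency predicts global frequency. When it does not, GW can miss an item that every user holds (Section 3.5). We ask what can be guaranteed with no assumption relating the two.

Datasets are *neighbors* if one is the other plus one user. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private, or $(\varepsilon,\delta)$-DP (Dwork et al. 2006), if for all neighbors $D,D'$ and events $O$,

$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta .$$

We write $\varepsilon$-DP when $\delta=0$.

### 1.1 Private Selection in the Approximate Core

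A dataset $D$ has $n$ users. The private record of user $i$ is a utility $u_i$ on subsets of a universe $U$. It is *monotone*: $S\subseteq S'$ implies $u_i(S)\le u_i(S')$. Items have public costs $c(x)\ge1$, and $c(T)=\sum_{x\in T}c(x)$. Costs equal 1 unless we say otherwise. Define

$$b_D(T,S)=\big|\{i:u_i(T)>u_i(S)\}\big|,\qquad q_D(S)=\max_{T\neq\emptyset}\frac{b_D(T,S)}{c(T)},\qquad \mathrm{OPT}_K(D)=\min_{c(S)\le K}q_D(S).$$

We call $q_D(S)$ the *quota* of $S$.

**Problem 1.** *Privately output a set $S$ of small cost and small quota. In the set union version, user $i$ holds a finite set $W_i$ from a possibly infinite universe, $u_i(S)$ depends only on $S\cap W_i$, and the output must lie in $\bigcup_iW_i$.*

Local frequencies $C_i[x]>0$ give two examples, both equal to 0 when $S\cap W_i$ is empty:

- the *best-item* utility $u_i(S)=\max_{x\in S\cap W_i}C_i[x]$;
- the *coverage* utility $u_i(S)=\sum_{x\in S\cap W_i}C_i[x]$.

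A small quota protects all groups at once. If utilities lie in $[0,1]$, then every group $G$ and every set $T$ satisfy

$$\sum_{i\in G}u_i(S)\ \ge\ \sum_{i\in G}u_i(T)-q_D(S)\,|T| .$$

For example, the speakers of a minority language are served almost as well as by the best small vocabulary chosen for them alone. The mechanism need not know who they are.

### 1.2 Contributions

**Near-optimal quota on every dataset:** For arbitrary monotone utilities on $m$ public items, an $\varepsilon$-DP mechanism returns at most $K+L$ items. With probability $1-\beta$, their quota is at most

$$\mathrm{OPT}_K(D)+O\!\left(\Big(\frac KL+\log^2(2L)\Big)\frac{\log(m/\beta)}{\varepsilon}\right)$$

(Theorem 1). The error does not depend on the number of users.

**Set union:** The guarantee extends to an unknown universe under $(\varepsilon,\delta)$-DP, with logarithmic dependence on a public bound on set sizes (Theorem 2).

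**A matching lower bound:** Let $\varepsilon\le1$, $1\le L\le K/4$, and let $m\ge K^2$ be large. Then error $\Omega((K/L)\log(m)/\varepsilon)$ is necessary (Theorem 3). So the optimal error is $\Theta(K\log(m)/\varepsilon)$ with no extra items, and $O(\log^2K\log(m)/\varepsilon)$ with $K/4$ extra items.

**Knowledge transfer:** Over a public universe, any public item distribution $\mu$ lets us replace $\log m$ by $\log(1/\mu(x))$ in the worst-case bound (Theorem 4).

**A greedy mechanism:** A linear-time set union mechanism achieves polylogarithmic quota for best-item utilities, and an approximate version for coverage utilities (Theorem 5).

Section 2 discusses earlier work, and Section 3 gives the main mechanism and the lower bounds. Sections 4 and 5 treat public data and the greedy mechanism.

## 2 Related Work

Most set union mechanisms weight items, add noise and apply a threshold (Korolova et al. 2009; Gopi et al. 2020; Carvalho, Wang, and Gondara 2022; Chen et al. 2025). Harrison and Manurangsi (2026) improve the thresholding step. Dick et al. (2025) show that no mechanism maximizes output size on all datasets once users hold several items. Dick, Joseph, and Raman (2026) bound the missing mass. These guarantees do not compare the release with the alternatives preferred by arbitrary groups.

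Without privacy, that comparison is the subject of local stability and the core (Aziz et al. 2017; Fain, Munagala, and Shah 2018; Charikar et al. 2025; Haghtalab et al. 2026). The closest work is by Jiang, Munagala, and Wang (2020), whose existence theorem we use.

**Fact 1** (Jiang, Munagala, and Wang 2020). *For finitely many items with positive costs, any $n$ users with monotone preferences, and any $k>0$, there is a set $S$ with $c(S)\le k$ and $q_D(S)\le32n/k$.*

Their proof serves a constant fraction of the users and recurses on the rest with a smaller budget. We borrow this shrinking schedule. Our mechanism, however, never identifies the remaining users.

In private voting, Hillebrand et al. (2026) determine winning margins for single-winner rules. Li et al. (2024) study trade-offs between privacy and axioms for approval committees. Kananian and Zahedi (2024) use private Nash welfare maximization for divisible public goods. Gupta et al. (2010) and Ghazi et al. (2024) select $K$ items for a sum of submodular utilities. For arbitrary monotone preferences, the best earlier bound we know comes from applying the exponential mechanism (McSherry and Talwar 2007) directly to $q_D$.

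**Table 1:** Guarantees at constant success probability.

| Mechanism | Utilities | Size | Quota | Time |
|---|---|---|---|---|
| GW | best-item | no budget | can be about $n$ | near-linear |
| Exponential mechanism | monotone | $K$ | $\mathrm{OPT}_K+O(K\log m/\varepsilon)$ | exponential |
| **SR** (Section 3) | monotone | $2K$ | $\mathrm{OPT}_K+O(\log^2(2K)\log m/\varepsilon)$ | exponential |
| **GV** (Section 5) | best-item | no budget | $O(\log^2(N\Delta/\delta)/\varepsilon)$ | linear |

Our score counts deleted users, in the manner of inverse sensitivity mechanisms (Asi and Duchi 2020; Fang, Dong, and Yi 2022). Section 5 uses individual privacy charging (Gupta et al. 2010; Kaplan, Mansour, and Stemmer 2021; Cohen and Lyu 2023). Its coverage votes follow the Nash welfare and proportional approval arguments of Fain, Munagala, and Shah (2018) and Peters and Skowron (2020).

## 3 Main Algorithms

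In Sections 3.1 to 3.3, $U$ is finite and public, and costs are general. Fix $\beta\in(0,1)$ and $\kappa\ge1$ with $\sum_xe^{-\kappa c(x)}\le1$, and put

$$\lambda=\kappa+\ln(1/\beta).$$

For $m$ items of unit cost, take $\kappa=\max\{1,\ln m\}$.

### 3.1 Counting Deletions

Selecting $K$ items with the exponential mechanism loses about $K\log(m)/\varepsilon$ in the score. If the score is $q_D$, a single omitted item can absorb this whole loss. We choose a score for which the loss is a number of exceptional users. For $q\ge0$, let

$$\Phi_D(S,q)=\min\{|B|:B\subseteq D,\ q_{D\setminus B}(S)\le q\}.$$

**Lemma 1.** *Fix a set $S$ and numbers $q\ge0$, $k\ge1/2$, $\eta>0$. Draw $A$ from the sets of cost at most $k$, with probability proportional to $\exp(-\eta\,\Phi_D(S\cup A,q))$. This draw is $\eta$-DP. If some set $A^\star$ of cost at most $k$ has $q_D(S\cup A^\star)\le q$, then*

$$\Pr[\Phi_D(S\cup A,q)>8\lambda k/\eta]\le e^{-5\lambda k}.$$

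*Proof.* Let $D'$ be $D$ plus one user. A feasible deletion set for $D'$ restricts to one for $D$. A feasible set for $D$, together with the new user, is feasible for $D'$. Hence $\Phi_D\le\Phi_{D'}\le\Phi_D+1$. Each weight, and also the sum of the weights, is therefore multiplied by a factor in $[e^{-\eta},1]$. This proves privacy.

The number of candidate sets is at most

$$e^{\kappa k}\sum_{A\subseteq U}e^{-\kappa c(A)}=e^{\kappa k}\prod_x\big(1+e^{-\kappa c(x)}\big)\le e^{\kappa k+1}\le e^{3\lambda k}.$$

The set $A^\star$ has weight 1, and every set in the bad event has weight below $e^{-8\lambda k}$. $\square$

### 3.2 Repairing the Release

The exceptional users may have unrelated preferences, and we cannot publish who they are. It is enough that a small set serving them exists.

**Lemma 2.** *If $\Phi_D(S,q)\le r$, then $q_D(S)\le q+r$. Moreover, for every $k>0$ there is a set $A$ with $c(A)\le k$ and*

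$$q_D(S\cup A)\le q+32r/k .$$

*Proof.* Take $B$ with $|B|\le r$ and $q_{D\setminus B}(S)\le q$. The first claim holds because $c(T)\ge1$ for nonempty $T$. For the second, apply Fact 1 to the users in $B$ to obtain $A$. By monotonicity,

$$b_D(T,S\cup A)\le b_{D\setminus B}(T,S)+b_B(T,A)\le(q+32r/k)\,c(T).\qquad\square$$

Lemma 1 can now search for this repair, using the whole dataset. The search leaves new exceptional users, but their number is proportional to the smaller budget $k$. So we repeat with halving budgets.

### 3.3 Putting All Together: SR

Our mechanism is **SR**, for **S**elect and **R**epair. Given $K,L\ge1$, let $R=\max\{1,\lceil\log_2L\rceil\}$ and set

$$k_0=K,\quad \eta_0=\frac\varepsilon3,\qquad k_j=\frac L{2^j},\quad\eta_j=\frac{\varepsilon}{3R}\quad(1\le j\le R).$$

Put $r_j=8\lambda k_j/\eta_j$ for $0\le j\le R$. Note that $1/2\le k_R\le1$.

**Algorithm 1: SR**

1. Set $S_{-1}=\emptyset$ and $q_0=\max\{0,\ \mathrm{OPT}_K(D)+\mathrm{Lap}(3/\varepsilon)+3\lambda/\varepsilon\}$.
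2. For $j=0,\dots,R$:
   - If $j\ge1$, set $q_j=q_{j-1}+32r_{j-1}/k_j$.
   - Draw $A_j$ as in Lemma 1, with parameters $(S_{j-1},q_j,k_j,\eta_j)$.
   - Set $S_j=S_{j-1}\cup A_j$.
3. Return $S_R$.

**Theorem 1.** *For arbitrary monotone utilities, **SR** is $\varepsilon$-DP and returns a set $S$ with $c(S)\le K+L$. With probability at least $1-\beta$,*

$$q_D(S)\le\mathrm{OPT}_K(D)+1536\Big(\frac KL+R^2\Big)\frac\lambda\varepsilon .$$

*Proof.* Adding a user raises each $q_D(S)$ by an amount in $[0,1]$. So $\mathrm{OPT}_K$ has sensitivity 1, and step 1 is $(\varepsilon/3)$-DP. All later parameters depend only on public values and earlier outputs. By Lemma 1 and adaptive composition, the total privacy loss is $\varepsilon/3+\sum_j\eta_j=\varepsilon$. The cost is at most $\sum_jk_j\le K+L$.

Except with probability $e^{-\lambda}$,

$$\mathrm{OPT}_K(D)\le q_0\le\mathrm{OPT}_K(D)+6\lambda/\varepsilon .$$

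Assume this holds, and call round $j$ *successful* if $\Phi_D(S_j,q_j)\le r_j$. In round 0, an optimal set satisfies the hypothesis of Lemma 1. If round $j-1$ is successful, Lemma 2 supplies a set satisfying that hypothesis in round $j$. So, given that all earlier rounds succeed, round $j$ fails with probability at most $e^{-5\lambda k_j}$.

For $j\ge1$ we have $k_j\ge2^{R-j}/2\ge(R-j+1)/2$. The total failure probability is thus at most

$$e^{-\lambda}+e^{-5\lambda}+\sum_{t\ge1}e^{-5\lambda t/2}\le2e^{-\lambda}\le\beta .$$

If all rounds succeed, Lemma 2 gives $q_D(S_R)\le q_R+r_R$. Substituting the parameters,

$$q_1-q_0=\frac{1536\lambda K}{L\varepsilon},\qquad q_j-q_{j-1}=\frac{1536\lambda R}{\varepsilon}\quad(j\ge2),\qquad r_R\le\frac{24\lambda R}\varepsilon .$$

Summing these and using $6+24R\le1536R$ proves the bound. $\square$

Theorem 1 also applies under a hard budget. Suppose a class of datasets satisfies $\mathrm{OPT}_k\le an/k$ for all $k$. Fact 1 always allows $a=32$. Run **SR** with budgets $(1-\gamma)K$ and $\gamma K$, both at least 1. The output has cost at most $K$ and, with probability $1-\beta$, quota at most

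$$\frac{a}{1-\gamma}\cdot\frac nK+O\!\left(\Big(\frac1\gamma+\log^2K\Big)\frac\lambda\varepsilon\right).$$

Thus any non-private core approximation factor carries over, up to $1/(1-\gamma)$ and the additive term.

### 3.4 Set Union over an Unknown Universe

Now let costs be 1, let $|W_i|\le\Delta$ for a public $\Delta$, and fix a public $N$. Put

$$m=\big\lceil\max\{3\Delta(K+L)/\delta,\ (N\Delta)^2/\beta\}\big\rceil .$$

The mechanism **SR-U** hashes items independently and uniformly by a function $h$ into $[m]$. It gives user $i$ the monotone utility $A\mapsto u_i(W_i\cap h^{-1}(A))$ on subsets of $[m]$. It runs **SR** with failure parameter $\beta/2$ to obtain $\hat S$, and returns $h^{-1}(\hat S)\cap\bigcup_iW_i$.

**Theorem 2.** *Let $\varepsilon\le1$ and $\delta\in(0,1)$. On datasets with $|W_i|\le\Delta$, **SR-U** is $(\varepsilon,\delta)$-DP and returns a subset $S$ of the union. If $n\le N$, then with probability at least $1-\beta$ we have $|S|\le K+L$ and*

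$$q_D(S)\le\mathrm{OPT}_K(D)+O\!\left(\Big(\frac KL+\log^2(2L)\Big)\frac1\varepsilon\log\frac{N\Delta(K+L)}{\beta\delta}\right).$$

*In particular, $K=L=N$ gives quota $O\big(\log^2(2N)\log(2N\Delta/(\beta\delta))/\varepsilon\big)$.*

*Proof.* Let $D'$ be $D$ plus one user, with unions $W\subseteq W'$. For each fixed $h$ the hashed datasets are neighbors. So the laws of $(h,\hat S)$ under $D$ and $D'$ are within a factor $e^\varepsilon$ of each other.

Write $f=W\cap h^{-1}(\hat S)$ and $f'=W'\cap h^{-1}(\hat S)$. These differ only if an item of $W'\setminus W$ hashes into $\hat S$. Under $D$, the set $\hat S$ is independent of the hashes of these items. Hence $\Pr_D[f\ne f']\le\Delta(K+L)/m\le\delta/3$. For every event $O$,

$$\Pr\nolimits_{D'}[f'\in O]\le e^\varepsilon\Pr\nolimits_D[f'\in O]\le e^\varepsilon\Pr\nolimits_D[f\in O]+\delta,$$

$$\Pr\nolimits_D[f\in O]\le\Pr\nolimits_D[f'\in O]+\delta/3\le e^\varepsilon\Pr\nolimits_{D'}[f'\in O]+\delta .$$

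If $n\le N$, then $h$ is injective on the union except with probability $(N\Delta)^2/(2m)\le\beta/2$. In that case hashing only renames items and changes the number of items that nobody values. Quotas and $\mathrm{OPT}_K$ are unchanged, so Theorem 1 applies. For the last claim, Fact 1 gives $\mathrm{OPT}_N\le32$. $\square$

### 3.5 Quota Comparison

We use group privacy in the following form. If $D'$ is $D$ plus $s$ users, then

$$\Pr[\mathcal M(D')\in O]\le e^{\varepsilon s}\big(\Pr[\mathcal M(D)\in O]+\delta/\varepsilon\big).\tag{1}$$

A user *approves* a set of items if her utility is 1 when the output meets that set and 0 otherwise.

**Theorem 3.** *Take unit costs and integers $1\le L\le K/4$ and $m\ge2K$. Let $M=\lfloor m/K\rfloor-1$, and suppose that*

$$s=\left\lfloor\frac1\varepsilon\ln\frac1{16(1/M+\delta/\varepsilon)}\right\rfloor\ge1 .$$

*For every $(\varepsilon,\delta)$-DP mechanism that returns at most $K+L$ of the $m$ items, there is a dataset of approval utilities with $\mathrm{OPT}_K=0$ on which $q_D(S)\ge Ks/(32L)$ with probability at least $3/4$.*

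*Proof.* Create $K$ slots, where slot $j$ consists of items $a_{j,1},\dots,a_{j,M}$. Let $r=\lfloor K/(4L)\rfloor\ge K/(8L)$. Divide the slots into $\lceil K/r\rceil\le2K/r$ blocks of at most $r$ slots, and give each block one further item. This uses at most $m$ items.

Choose $z_1,\dots,z_K$ independently and uniformly from $[M]$. Slot $j$ has two groups of users:

- a *large group* of $Ks$ users, who approve all items of the slot;
- a *small group* of $s$ users, who approve $a_{j,z_j}$ and the item of the slot's block.

The set $\{a_{j,z_j}:j\le K\}$ satisfies everyone, so $\mathrm{OPT}_K=0$.

Let $X$ count the slots $j$ whose intersection with $S$ is exactly $\{a_{j,z_j}\}$. Without small group $j$, the output is independent of $z_j$, so slot $j$ is counted with probability at most $1/M$. By (1),

$$\mathbb E X\le Ke^{\varepsilon s}(1/M+\delta/\varepsilon)\le K/16 .$$

Fix $z$ for which this bound holds. By Markov's inequality, $X\le K/4$ with probability at least $3/4$. Assume that this event occurs.

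If $S$ misses a slot, then $Ks$ users prefer any single item of that slot to $S$, and we are done. Otherwise $S$ has at most $L$ items beyond one per slot. Each of them accounts for at most $r$ satisfied small groups not counted by $X$. So at least $K-X-Lr\ge K/2$ small groups are unsatisfied, and some block contains at least $r/4$ of them. That block's item is preferred to $S$ by at least $rs/4\ge Ks/(32L)$ users. $\square$

If $\varepsilon\le1$, $m\ge\max\{K^2,10^4\}$ and $\delta\le\varepsilon/m$, then $s=\Omega(\log(m)/\varepsilon)$. At constant $\beta$, Theorem 1 is then optimal within a factor $O(\log^2K)$ for all $1\le L\le K/4$. It is optimal within a constant factor if also $L\le K/\log_2^2K$. Since $\mathrm{OPT}_K=0$ in the construction, allowing a multiplicative error would not help.

**Set union.** Take $t$ groups of $s_0=\lfloor\varepsilon^{-1}\ln(\varepsilon/(8\delta))\rfloor\ge1$ users, where group $j$ holds and approves only the item $x_j$. An item outside the union is never released, so (1) gives $\Pr[x_j\in S]\le1/8$. With probability at least $3/4$, the set $T=\{x_1,\dots,x_t\}$ is then preferred to $S$ by at least $s_0|T|/2$ users. So the dependence on $|T|$ must be linear. When $N$, $\Delta$ and $1/\beta$ are polynomial in $1/\delta$ and $\delta\le\varepsilon^2/64$, the last bound of Theorem 2 is within $O(\log^2N)$ of this lower bound.

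**GW.** Let user $i$ hold an item $a_i$ of her own with frequency 2, and a common item $x$ with frequency 1. GW spends her whole budget on $a_i$. No item gets weight above 1, so each is released with probability at most $\delta$. For best-item utilities, at least $(1-2\delta)n$ users in expectation prefer $\{x\}$ to its output.

## 4 Knowledge Transfer

Carvalho, Wang, and Gondara use public frequencies to order the users' items. We use them to set costs. Let $\mu$ be a public distribution with full support on a finite public universe. It need not resemble the private data. In this section the output may contain items that no user holds.

**Theorem 4.** *For $K\ge2$ and public $N$, there is an $\varepsilon$-DP mechanism returning at most $K$ items with the following property. If $n\le N$ and utilities are monotone, then with probability at least $1-\beta$, every set $T$ satisfies*

$$b_D(T,S)=O\!\left(\frac NK\,|T|+\frac{\log^2K}{\varepsilon}\sum_{x\in T}\ln\frac{e}{\beta\,\mu(x)}\right).$$

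*Proof.* Put $g=\log_2^2(K)/\varepsilon$ and $\kappa=\ln(e/\beta)+N/(Kg)$. Define $c(x)=1+\ln(1/\mu(x))/\kappa$. Then $\sum_xe^{-\kappa c(x)}=e^{-\kappa}\le1$ and $\lambda\le2\kappa$.

Run **SR** with both budgets equal to $K/2$, so that $|S|\le c(S)\le K$. By Theorem 1 and Fact 1, the quota is at most $64N/K+O(g\kappa)=O(g\kappa)$. Multiplying by $c(T)$ gives the claim. $\square$

Averaging $\mu$ with the uniform distribution ensures that misleading public data costs at most a constant factor in this bound.

## 5 Greedy Voting

We return to set union with $|W_i|\le\Delta$ and give a fast mechanism, **GV**. User $i$ casts a vote $v_i(x,S)$, which is 0 unless $x\in W_i\setminus S$. Otherwise it is

- $\mathbf 1[C_i[x]>u_i(S)]$ for best-item utilities;
- $\min\{1,C_i[x]/u_i(S)\}$ for coverage utilities, read as 1 when $u_i(S)=0$.

Votes can only decrease as $S$ grows. Given $\varepsilon\le1$, $\delta,\beta\in(0,1)$, a public $N\ge1$ and a cap $B\ge1$, set

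$$\eta=\frac{\varepsilon}{4(B+1+\ln(2/\delta))},\qquad\Lambda=\ln\frac{6N\Delta}{\beta\delta},$$

and choose any $\theta\ge2\Lambda/\eta$.

**Algorithm 2: GV**

1. Set $S=\emptyset$ and give every user charge 0. A user is *active* while her charge is below $B$.
2. For each $x\in\bigcup_iW_i$, in uniformly random order:
   - Let $a_x$ be the sum of the active users' votes for $x$, and let $\nu_x=e^{\eta(a_x-\theta)}$.
   - With probability $1-e^{-\nu_x}$, add each active user's vote to her charge and add $x$ to $S$.
3. Return $S$.

This takes $O(\sum_i|W_i|)$ arithmetic and dictionary operations. Every charge stays below $B+1$.

**Lemma 3.** ***GV** is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $D'$ be $D$ plus user $i$. An item held only by $i$ has $a_x\le1\le\theta/2$. Some such item is released with probability at most $\Delta e^{-\Lambda}\le\delta/6$. So the output law $P'$ on $D'$ is within total variation distance $\delta/6$ of the law $P''$ of the run on $D'$ that skips these items. Let $P$ be the output law on $D$.

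Condition on the order of the remaining items. The output $S$ then determines the entire run. Let $v_x$ be the vote of user $i$ at the turn of $x$, or 0 if she is inactive. This is determined by the earlier releases, so it is also defined in the run on $D$. With $\nu_x$ computed on $D$,

$$\frac{P''(S)}{P(S)}=\prod_{x\in S}\frac{1-\exp(-\nu_xe^{\eta v_x})}{1-\exp(-\nu_x)}\ \prod_{x\notin S}\exp\big(-\nu_x(e^{\eta v_x}-1)\big).$$

By concavity, the first product lies in $[1,e^{\eta(B+1)}]$. The second lies in $[e^{-2\eta Y},1]$, where $Y=\sum_{x\notin S}\nu_xv_x$. Hence $P''\le e^\varepsilon P$.

For $v\in[0,1]$ and $\nu\ge0$, convexity gives

$$e^{\nu v/2}-1\le\tfrac v2(e^\nu-1)\le(1-e^{-v})(e^\nu-1).$$

This rearranges to $e^{-\nu}e^{\nu v/2}+(1-e^{-\nu})e^{-v}\le1$. Applying it at each turn shows that

$$\mathbb E_P\exp\Big(Y/2-\sum_{x\in S}v_x\Big)\le1 .$$

So, except with probability $\delta/2$ under $P$, we have $Y\le2(B+1+\ln(2/\delta))$, that is, $2\eta Y\le\varepsilon$. Thus $P(O)\le e^\varepsilon P''(O)+\delta/2$ for every event $O$. Replacing $P''$ by $P'$ adds at most $e^\varepsilon\delta/6\le\delta/2$ in either direction. $\square$

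**Lemma 4.** *For best-item utilities, a given user reaches charge $B$ with probability at most $(\Delta+1)2^{-B}$. For coverage utilities with integer frequencies summing to at most $V$, her charge is at most $1+\log_2V$.*

*Proof.* For the first claim, fix independent standard exponential variables $E_x$, and release $x$ at its turn exactly when $E_x\le\nu_x$. Call an unreleased item *eligible* if this inequality holds for the current votes. The eligible set only shrinks, and it contains no rejected item. So the next release is the first eligible item in the order. Given the earlier releases, it is uniform among the eligible items.

Let $Z\le\Delta$ count the eligible items that would raise the user's utility, and let $J$ count her improvements so far. Her charge is at most $J$. At an improvement, the released item is uniform among those $Z$ items, so the new value of $Z+1$ has mean at most $(Z+1)/2$. At other releases $Z$ does not increase. Hence $2^J(Z+1)$ is a supermartingale, and Markov's inequality gives the claim.

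For coverage, her first positive charge is 1. Each later charge is at most $\log_2(1+C_i[x]/u_i(S))$, and these terms telescope to at most $\log_2V$. $\square$

**Theorem 5.** *With the parameters above, **GV** is $(\varepsilon,\delta)$-DP on datasets with $|W_i|\le\Delta$. If $n\le N$, then with probability at least $1-\beta$ we have $|S|\le2N(B+1)/\theta$ and the following.*

*(a) For best-item utilities and $B=\log_2(2N(\Delta+1)/\beta)$, the quota is at most $2\theta$.*

*(b) For coverage utilities with integer frequencies summing to at most $V$ per user, and $B=2+\log_2V$: for every $T$ and $\alpha\in(0,1]$, at most $2\theta|T|/\alpha$ users have $u_i(T)>(1+\alpha)u_i(S)$.*

*Proof.* Privacy is Lemma 3. An item with $a_x<\theta/2$ is released with probability at most $e^{-\Lambda}$. An item with $a_x\ge2\theta$ is omitted with probability at most $\exp(-e^{\eta\theta})\le e^{-\Lambda}$. There are at most $N\Delta$ items, so neither event occurs except with probability $\beta/3$. By Lemma 4, all users stay active except with probability $\beta/2$.

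The sum of $a_x$ over released items equals the total charge, which is at most $N(B+1)$. This bounds $|S|$. Since votes only decrease, every omitted item satisfies $\sum_iv_i(x,S)<2\theta$ at the end. Therefore

$$\sum_i\sum_{x\in T}v_i(x,S)\le2\theta|T| .$$

In case (a), each user who prefers $T$ to $S$ contributes at least 1 to this sum. In case (b), each counted user has $\sum_{x\in(T\cap W_i)\setminus S}C_i[x]>\alpha u_i(S)$, so she contributes at least $\alpha$. $\square$

The smallest permitted $\theta$ is $O(\log^2(2N\Delta/(\beta\delta))/\varepsilon)$ in case (a). In case (b), $V$ also enters the logarithm.

## 6 Conclusion

For arbitrary monotone preferences, a private release with a few extra items can nearly match the best non-private quota on every dataset. For $\varepsilon\le1$ and large universes, we determined the additive error up to a constant factor when $1\le L\le K/\log_2^2K$. The guarantee extends to set union and can use public frequencies.

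We have not determined whether any part of the $\log^2L$ term is necessary when $L$ is comparable to $K$. **SR** takes exponential time and has large constants. **GV** is fast, but it handles only two kinds of utilities and does not compete with $\mathrm{OPT}_K$. We have not evaluated either mechanism empirically.
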